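# Liquid democracy with incomparable certificates

Claude

*Autonomous unpublished manuscript*

### On the price of the neutral middle

**Abstract.** In the common-signal model of liquid democracy of Gilbert, Schmid, Schnell, Svoboda and Yeo, a voter has one competence for each of two signal states. Their certified-path mechanism routes votes through neutral neighbours, but drops incomparable certificates. We bound how much of the dropped gain a better mechanism can recover.

We consider mechanisms that, like theirs, use private randomness and the labels reachable along outgoing edges. Any number of rounds is allowed. Take a voter with a path of at most $T$ edges that certifies a gain of $\alpha$, the approval margin, in both states. The *retention* of a mechanism is the fraction of this gain that every such voter receives in expectation. With scalar competences, retention $1$ is attainable.

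With two states, suppose that $T\le1/\alpha$ and that path scores are nearly exact. If no delegator may ever lose competence, the optimal retention is $\Theta(T^{-2})$. If only do-no-harm on bounded-degree graphs is required, retention is still $O(T^{-5/3})$. This exponent comes from convex lattice polygons, and it is attained when each voter sees a tree of height at most $T$.

## 1 Introduction

Transitive delegation lets a vote reach an expert whom its owner has never met. It also forces all votes that pass through one voter to share a destination. When competence is a single number, everyone agrees on which destination is more competent. When competence depends on a public signal that arrives after delegation, they need not agree.

Gilbert et al. [GSSSY26] introduced this common-signal setting. Their certified-path mechanism (their Algorithm 3) scores each path in both states and propagates the scores that stay nonnegative. Every delegator ends at a sink that is better in both states. However, each voter keeps only one certificate, and the authors note that feasible paths can be missed. We study the following question.

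*Can randomisation, more rounds, or a weaker safety requirement recover the gain that is lost to incomparable certificates?*

An impossibility proof faces three obstacles. First, do-no-harm constrains the election and not the individual voter. Second, a lottery over two unacceptable experts can be acceptable on average, so incomparable certificates need not conflict. Third, a mechanism can give some certificates priority over others, so the hard instance must adapt to the mechanism.

### 1.1 Our contribution

Our results concern *downstream* mechanisms, which use private randomness and the labels reachable along outgoing edges. All three mechanisms of [GSSSY26] are of this kind.

The impossibility results need $T\le1/\alpha$ and nearly exact scores; this is assumption (A) of Section 2.2. For the $\pm1$ scores of [GSSSY26], near-exactness means $\alpha-\beta\le\alpha T^{-4}$, where $\beta$ is the loss tolerated on a neutral edge. For scores proportional to $+\alpha$ and $-\beta$, it holds for every fixed rational ratio $\alpha/\beta$.

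**Most of the certified gain cannot be guaranteed.** Under (A), do-no-harm on bounded-degree graphs forces retention $O(T^{-5/3})$ (Theorem 1). A *sound* mechanism, in which no delegator ever loses competence, has retention $O(T^{-2})$. Mechanisms of either kind lose elections that delegation along certified paths would win (Corollary 1).

**An optimal sound mechanism.** The certified-path mechanism has retention $0$ (Example 1). We give a $4T$-round mechanism with the same terminal-improvement guarantee and retention $\Omega(T^{-2})$ on all graphs (Theorem 2).

**An optimal use of lotteries.** When every voter sees a tree of height at most $T$, a mechanism that mixes certificates attains $\Omega(T^{-5/3})$ (Theorem 3). Both of our mechanisms satisfy statewise do-no-harm when degrees are bounded and competences are bounded away from $0$ and $1$.

| Competences | Requirement | Graphs | Best retention under (A) |
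|---|---|---|---|
| scalar | sound | all | at least $1$ |
| two states | sound | all | $\Theta(T^{-2})$ |
| two states | do-no-harm | $T$-treelike | $\Theta(T^{-5/3})$ |
| two states | do-no-harm | all | $\Omega(T^{-2})$ and $O(T^{-5/3})$ |

### 1.2 Related work

**Algorithmic liquid democracy.** Kahng, Mackenzie and Procaccia [KMP21] rule out local mechanisms with both do-no-harm and positive gain on unrestricted graphs. Their obstruction is the concentration of voting weight, and it disappears on suitable graph classes, including those of bounded degree [CGSSY25]. Ours persists at bounded degree and needs two signal states. Gölz et al. [GKMP18] study the shared-destination constraint with a different aim, that of minimising the maximum weight.

**Multi-constrained routing.** The closest negative result we know is due to Komech, Kupavskii and Vezolainen [KKV23]. They show that one router with $k$ incomparable options can limit next-hop routing to a $1/k+o(1)$ fraction of the feasible pairs. Our *fan* is their gadget. By itself it gives only $O(1/T)$ for sound mechanisms, and its collinear options do not obstruct lotteries.

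**Techniques.** The polygon and the count of its corners are due to Jarník [Jar26]. The recursion in Lemma 3 is the familiar one for the survival of a critical branching process. The pipelining in Theorem 2 is in the style of Lenzen and Peleg [LP13]. Attenuating acceptance probabilities to an exact value, as in Theorem 3, is an idea from Alaei's magician's problem [Ala14].

## 2 Model

### 2.1 Correlated delegated voting

We use the model of [GSSSY26], with equiprobable states and common thresholds $\alpha>\beta>0$. An instance is a directed awareness graph on $n$ voters with competence vectors $p_v=(p_v^0,p_v^1)\in[0,1]^2$. Write $\bar p_v=(p_v^0+p_v^1)/2$.

Each voter votes or delegates to an out-neighbour, without forming cycles. Let $\tau(v)$ be the sink that receives the vote of $v$. A state $b$ is then drawn, and each sink $u$ is correct independently with probability $p_u^b$. The outcome is correct if the correct sinks hold at least $n/2$ votes.

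In state $b$, an edge $(v,u)$ is labelled *favoured* if $p_u^b-p_v^b\ge\alpha$, *confounded* if $p_u^b-p_v^b<-\beta$, and *neutral* otherwise. It is *admissible* if it is confounded in neither state. We write $\succeq$ for the coordinatewise order, $\|\cdot\|$ for the maximum norm, and $\mathbf 1=(1,1)$.

**Definition 1 (Downstream mechanism).** Every voter draws an independent random string. A mechanism is *downstream* if the decision of $v$ is a fixed function of the rooted subgraph reachable from $v$, with its labels, local neighbour orders and random strings. The function may depend on $\alpha$, $\beta$ and $T$, but not on $n$ or on the names of voters.

An instance is *$T$-treelike* if the subgraph reachable from each voter is an out-tree of height at most $T$.

### 2.2 Scores and certificates

Fix positive integers $a,c$ and put $\gamma=\alpha/a$. We require the *slack* $\varepsilon=c\gamma-\beta$ to be nonnegative. An admissible edge has score $e_{vu}^b=a$ if it is favoured in state $b$, and $e_{vu}^b=-c$ otherwise. Hence
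$$p_u-p_v\succeq\gamma e_{vu}.\tag{1}$$
The *unit scoring* $a=c=1$ is that of [GSSSY26], and has slack $\alpha-\beta$. The *exact scoring* has $a/c=\alpha/\beta$ and slack $0$. Hidden constants depend only on $a$ and $c$, except in Appendix A.

The score of a path is the sum of its edge scores. An admissible path is *certified* if every suffix has score $\succeq0$. Its score is then its *certificate*. A voter is *$T$-certified* if it starts a certified path with at most $T$ edges and certificate $\succeq a\mathbf 1$. By (1), such a path gains at least $\alpha$ in both states.

The impossibility results, but not the mechanisms, assume
$$T\le1/\alpha\qquad\text{and}\qquad\varepsilon\le\alpha T^{-4}.\tag{A}$$

### 2.3 Delegation desiderata

A mechanism satisfies ex ante *do-no-harm* (DNH) on a class of instances if its success probability is at least that of direct voting minus $o(1)$, uniformly over the class as $n\to\infty$. *Statewise* DNH requires this conditionally on each state. A class is *bounded* if its in- and out-degrees are bounded and its competences are bounded away from $0$ and $1$.

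A mechanism is *sound* if $p_{\tau(v)}\succeq p_v$ always holds. The certified-path mechanism is sound [GSSSY26, Theorem 3].

**Definition 2 (Retention).** The *retention* of a mechanism on a class of instances is the infimum of $\mathbb E[\bar p_{\tau(v)}-\bar p_v]/\alpha$ over all $T$-certified voters $v$ of these instances.

**Proposition 1 (Scalar competences).** *On instances with $p^0=p^1$, a sound $T$-round downstream mechanism has retention at least $1$.*

*Proof.* Scores are now numbers. Start with $R_v=0$. In each round, if the largest $R_u+e_{vu}$ over admissible edges exceeds $R_v$, then $v$ adopts this value and points to $u$. Finally, voters delegate along their pointers.

This is the Bellman–Ford recursion, and for unit scoring it is the certified-path mechanism. As usual, a cycle of pointers would have positive score, which (1) forbids. At the end, $R_v$ is at least the score of every admissible path from $v$ with at most $T$ edges. Every pointer satisfies $R_v\le R_u+e_{vu}$, and sinks have value $0$. So the chain from $v$ has score at least $R_v\ge0$. ∎

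**Example 1.** Under unit scoring, let a voter $h$ have two disjoint two-edge paths, with scores $(1,-1),(1,1)$ and $(-1,1),(1,1)$. Add two voters that point to $h$ with scores $(-1,1)$ and $(1,-1)$. Both are $3$-certified. The certified-path mechanism keeps only one of $(2,0)$ and $(0,2)$ at $h$, so one of the two never delegates. Its retention is therefore $0$ for $T\ge3$, whenever $\alpha$ is small enough for this instance to exist.

## 3 Why incomparable certificates cannot all be used

**Theorem 1 (Limits on retention).** *Assume (A), let $T$ be sufficiently large, and let $M$ be a downstream mechanism.*

1. *If $M$ is sound, its retention on $T$-treelike instances is $O(T^{-2})$.*
2. *If $M$ satisfies ex ante DNH on every bounded class of $T$-treelike instances, its retention on $T$-treelike instances is $O(T^{-5/3})$.*

Retention is nonincreasing in $T$. So for exact scoring with a fixed ratio such as $\alpha=2\beta$, these bounds extend to the round budget $T=1+\lceil2/(\alpha-\beta)\rceil=\Theta(1/\alpha)$ of [GSSSY26].

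The construction has three parts. A *fan* offers about $N$ experts, so one of them is reached with probability $O(1/N)$. *Duels* between independent copies lower this to $O(1/(NT))$. Finally, *gates* stop the root from using any other expert.

### 3.1 Do-no-harm protects each voter in expectation

**Lemma 1.** *Let $M$ be as in Theorem 1(2). In every $T$-treelike instance with competences in $[1/4,3/4]$, every voter satisfies $\mathbb E[p_{\tau(v)}]\succeq p_v$.*

*Proof.* Suppose that $v$ has negative expected gain in state $b$. A *twin* of $v$ is a new voter with the same competence and the same ordered out-neighbours, and with no incoming edge. It has the same expected gain as $v$ and affects nobody else. Add twins until the total expected gain in state $b$ is at most $-1$.

If there are now $n_1$ voters, add $4n_1$ isolated voters. Choose their competences in $[1/4,3/4]$ so that the total competence in each state is $5n_1/2+1/2$.

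Disjoint unions of copies of this block form a bounded class of $T$-treelike instances. Given the state, the copies are independent. By the law of large numbers, direct voting succeeds with probability tending to $1$, whereas $M$ fails in state $b$ with probability tending to $1$. This contradicts DNH. ∎

### 3.2 Fans and duels

**Positions and links.** We build out-trees in which a favoured edge changes competence by exactly $\alpha$, and a neutral edge by exactly $-\beta$. Voters have positions, defined up to translation by $x_u-x_v=e_{vu}/(a+c)$.

Put $g=(a+c)\gamma\in[\alpha,3\alpha]$ and $\eta=T^{-3}$. By (A), if $u$ is at most $T$ edges downstream of $v$, then
$$g(x_u-x_v)\preceq p_u-p_v\preceq g(x_u-x_v+\eta\mathbf 1).\tag{2}$$

For $\delta\in\{-1,0,1\}^2$, a *link* with displacement $\delta$ is a path of $a+c$ edges. In state $b$, its first $a-\delta^b$ edges are neutral and its last $c+\delta^b$ edges are favoured. It changes the position by $\delta$. Each coordinate is convex along the link, so every inner voter is dominated by a point of the segment joining its ends.

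Let $K=\lfloor T/(128(a+c))\rfloor$. Our trees have height at most $16K$ links, hence at most $T/8$ edges. Give the root competence $\frac{1-g}2\mathbf 1$. Since $\alpha T\le1$, all competences then lie in $[1/4,3/4]$ for large $T$.

**Targets.** An *$N$-target set*, where $N\ge\sqrt K$, is a set $\Gamma\subseteq\mathbb Z^2\cap[3K,6K]^2$ with $|\Gamma|\ge N/4$. Each $s\in\Gamma$ has a slope $\theta_s\in[1,2]$, and the slopes of distinct targets differ by at least $1/N$. Write $\ell_s(x)=\theta_sx^0+x^1$.

**Lemma 2 (Two target sets).** *Let $K$ be large and $q=\lfloor K^{1/3}\rfloor$.*

1. *There is a $K$-target set in which, for all $s'\ne s$, we have $\ell_s(s'-s)\le1$ and some coordinate of $s'-s$ is at most $-2$.*
2. *There is a $q^2$-target set in which $\ell_s(s'-s)\le-\kappa\|s'-s\|$ for all $s,s'$, where $\kappa=1/(4q^2)$.*

*Proof.* (1) For $1\le i\le K$, take $s_i=(3K+2i,\lfloor6K-2i-i^2/K\rfloor)$ with slope $1+i/K$. From one point to the next, the first coordinate rises by $2$ and the second falls by at least $2$. Also $\ell_{s_i}(s_j-s_i)\le1-(j-i)^2/K$.

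(2) List the reduced fractions $j/i\in[1,2]$ with $i\le q$ in increasing order. There are $(3/\pi^2+o(1))q^2$ of them, and consecutive ones differ by at least $q^{-2}$. Starting at $(3K,5K)$, lay the vectors $(i,-j)$ end to end. This chain has width at most $q^3\le K$ and height at most $2K$.

Let $\Gamma$ be its set of inner corners, and let $\theta_s$ be the mean of the two fractions that meet at $s$. Then $s'-s$ is a sum of vectors $\pm(i,-j)$ pointing away from $s$. On each of them, $\ell_s$ equals
$$-i\,|\theta_s-j/i|\le-\frac{i}{2q^2}\le-\kappa\|(i,-j)\|.$$
The triangle inequality finishes the proof. ∎

**Fans.** The fan of $\Gamma$ has a root at the origin and, for each $s\in\Gamma$, a separate monotone path of at most $6K$ links to an *expert* at $s$. This path, without the root, is the *spoke* of $s$. The position of an expert dominates every position on its spoke.

**Duels.** Given a tree $X$ and $d\in\mathbb Z^2$, a duel creates a new root and two copies of $X$, rooted at offsets $d$ and $-d$. The new root is joined to each copy by a monotone path of $\|d\|$ links.

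After duels $d_1,\dots,d_t$ there are $2^t$ fans. The *designated spoke* of $s$ is its spoke in the fan at offset $\sum_j\sigma_jd_j$, where $\sigma_j$ is the sign of $\ell_s(d_j)$. The *mass* $\mu(s)$ is the probability that, under $M$, the chain from the root ends in this spoke.

**Lemma 3 (Duels).** *For every downstream $M$ and every $N$-target set, there are duels $d_1,\dots,d_t$ and a target $s$ such that*
$$\sum_j\|d_j\|\le K/2,\qquad\|d_j\|\le4\sqrt K,\qquad|\ell_s(d_j)|\ge3,\qquad\mu(s)=O\!\left(\frac1{KN}\right).$$

*Proof.* We maintain a set of active targets, initially $\Gamma$. Consider one duel $d$. Let $L$ and $R$ be the total masses of the active targets with $\ell_s(d)<0$ and with $\ell_s(d)>0$.

The two copies are independent, and each behaves as $X$ did. The new root can end in a designated spoke only if the root of the corresponding copy does. So the new totals satisfy
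$$L'\le L,\qquad R'\le R,\qquad L'+R'\le L+R-LR.\tag{3}$$

We proceed in phases. A phase starts with an upper bound $U$ on the active mass, initially $U=1$, and ends with the bound $3U/4$. Put $h=\sqrt{KU}$, and stop as soon as $h<600$.

In a phase, choose a weighted median $\theta\in[1,2]$, so that the active targets with slopes on either side of $\theta$ have mass at most $U/2$. Deactivate the targets with $|\theta_s-\theta|\le4/h$. Since $h\le N$, there are at most $9N/h$ of them.

Let $H=\lceil h\rceil$ and $d=(H,-\lfloor H\theta\rfloor)$, so that $\|d\|\le4h$. We have $\ell_s(d)\in H(\theta_s-\theta)+[0,1)$. Thus, for active $s$, the value $\ell_s(d)$ has the sign of $\theta_s-\theta$ and absolute value at least $3$.

Repeat the duel $d$ while $L+R>3U/4$. As $L,R\le U/2$, both exceed $U/4$, so by (3) each duel removes mass at least $U^2/16$. The phase therefore uses at most $\lceil4/U\rceil\le5K/h^2$ duels, of total length at most $20K/h$.

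The values of $h$ decrease geometrically with ratio $\sqrt3/2$, so $\sum1/h<8/600$ over all phases. The total length is thus below $K/2$, and fewer than $N/8$ targets are deactivated. At the end, at least $N/8$ active targets share a mass below $600^2/K$. Take the lightest one. ∎

### 3.3 Gates and the proof of Theorem 1

For each part of the theorem, apply Lemma 3 to the corresponding target set of Lemma 2. Put the root of the resulting tree at the origin. The designated expert of $s$ is at
$$x^*=s+\sum_j\sigma_jd_j\in[2.5K,6.5K]^2.$$
From now on we use relative positions $z=x-x^*$.

Add a new root $r$ at $z=(-1,-1)$, followed by an *entrance path*. This path first visits $K$ *gates*, placed alternately at $(0,-2)$ and $(-2,0)$, and returns to $(-1,-1)$ after each. It then descends monotonically to the old root. The total height is at most $2K+6.5K+0.5K+6K\le16K$ links.

There are three kinds of voters.

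- Voters on the entrance path or the duel paths have $z\preceq0$ and $z^0+z^1\le-2$.
- Voters on the designated spoke of $s$ have $z\preceq0$.
- Voters on all other spokes are *foreign*. Each is dominated by a foreign expert, whose position is the integer point
$$z'=(s'-s)-2\sum_{j\in I}\sigma_jd_j\tag{4}$$
for some target $s'$ and some set $I$ of duels, with $(s',I)\ne(s,\emptyset)$.

The path from $r$ to the designated expert stays in $z\preceq0$ and has score $(a+c)\mathbf 1$. Hence $r$ is $T$-certified. Writing $z$ for the position of $\tau(r)$, (2) gives
$$\frac2g\,\mathbb E[\bar p_{\tau(r)}-\bar p_r]\le2\mu(s)+2\eta+\mathbb E\big[z^0+z^1+2;\ \tau(r)\text{ is foreign}\big].\tag{5}$$
It remains to bound the last term.

*Proof of part 1.* Suppose that $\tau(r)$ is foreign. Soundness and (2) give $z\succeq-(1+\eta)\mathbf 1$. So the integer point $z'$ satisfies $z'\succeq-\mathbf 1$, and hence $\ell_s(z')\ge-3$.

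If $I=\emptyset$, however, some coordinate of $z'$ is at most $-2$. If $I\ne\emptyset$, then $\ell_s(z')\le1-6$. Both cases are contradictory, so the last term of (5) vanishes. Since $\mu(s)=O(K^{-2})$, part 1 follows. ∎

*Proof of part 2.* The set $\{z:\ell_s(z)\le-\kappa\|z\|\}$ is a convex cone. It contains $s'-s$ and the nonpositive quadrant. It also contains each $-\sigma_jd_j$, because $4\kappa\sqrt K\le3$. By (4), it contains every foreign position. Moreover $\ell_s(z')<0$, so some coordinate of $z'$ is at most $-1$. Thus $\|z\|\ge1$ for every foreign voter.

Number the gates $1,\dots,K$, starting with the one farthest downstream. Let $\nu_j$ be the law of the sink of gate $j$, restricted to foreign voters, and put $m_j=\int\|z\|\,d\nu_j$. A chain from gate $j+1$ to a foreign voter passes through gate $j$, so $\nu_{j+1}\le\nu_j$.

Let $b$ be the coordinate in which gate $j$ has position $0$. All non-foreign voters have $z^b\le0$, so Lemma 1 and (2) give $\int z^b\,d\nu_j\ge-\eta$. The same argument at gate $j+1$ gives
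$$\int z^{1-b}\,d\nu_j\ \ge\ \int z^{1-b}\,d\nu_{j+1}-(m_j-m_{j+1})\ \ge\ -\eta-(m_j-m_{j+1}).$$
The coefficients of $\ell_s$ are $1$ and $\theta_s\in[1,2]$, so
$$-\kappa m_j\ \ge\ \int\ell_s\,d\nu_j\ \ge\ -3\eta-2(m_j-m_{j+1}).$$
That is, $m_{j+1}\le(1-\kappa/2)m_j+3\eta/2$. Since $m_1=O(K)$ and $\kappa=\Theta(K^{-2/3})$,
$$m_K\le O(K)\,e^{-\kappa(K-1)/2}+3\eta/\kappa=O(T^{-7/3}).$$
The last term of (5) is at most $\int(2\|z\|+2)\,d\nu_K\le4m_K$. Finally, $\mu(s)=O(1/(Kq^2))=O(T^{-5/3})$. ∎

**Corollary 1 (Lost elections).** *Under the hypotheses of either part of Theorem 1, there is a bounded class of arbitrarily large instances on which, in both states:*

- *$M$ succeeds with probability tending to $0$;*
- *some delegation along certified paths of at most $T$ edges succeeds with probability tending to $1$.*

*Proof.* The expected gain of $r$ is nonnegative in each state. By the bounds just proved, it is therefore below $g/4$ in each state for large $T$. So the expected terminal competence of $r$ under $M$ is below $1/2-g/4$. Its certified path ends at competence at least $1/2+g/2$.

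Add enough twins of $r$. The mean terminal competence is then below $1/2$ in expectation under $M$, and above $1/2$ when the twins follow the certified path. Take many disjoint copies and apply the law of large numbers. ∎

## 4 Mechanisms that meet the bounds

### 4.1 A sound mechanism for all graphs

Voters collect *tokens* from possible sinks. Each held token has a *value* in $\mathbb Z_{\ge0}^2$ and, unless the holder created it, a *parent*. Put $k=2T(aT+2)$.

**Algorithm 1 (Token delegation).** In each of $2T$ rounds, voter $v$ receives an *offer* for every admissible edge $(v,u)$ and every token held by $u$. The offered value is the token's value at $u$ plus $e_{vu}$. Then $v$ does the following.

1. It raises the value of each held token to the coordinatewise maximum of that value and the token's offers.
2. For each $i=0,\dots,aT$, it considers the offers $\succeq(i,0)$ of tokens not held before this round. If there are any, it selects one with the largest second coordinate.
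3. It accepts every selected token. The value is the coordinatewise maximum of the token's offers, and the parent is the sender of one of its selected offers.
4. It creates one new token of value $0$.

Independently of these steps, each token is declared *live* by its creator with probability $\lambda=1/(4Tk)$. The parents of a token held by $v$ form a chain from $v$ to the creator. Voter $v$ *follows* this token if it is live and no voter of the chain, ends included, holds another live token. This is checked in $2T$ further rounds. A voter that follows someone else's token delegates to its parent. Everyone else votes.

**Theorem 2 (Token delegation).** *Algorithm 1 is a sound downstream mechanism whose chains have fewer than $2T$ edges. If $v$ has a certified path with at most $T$ edges and certificate $R$, then*
$$\mathbb P\big(p_{\tau(v)}\succeq p_v+\gamma R\big)\ge\frac1{16T(aT+2)}.$$
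*In particular, its retention on all instances is $\Omega(T^{-2})$. It satisfies statewise DNH on every bounded class. Under unit scoring, every delegator gains at least $\alpha-\beta$ in both states.*

*Proof.* By induction, each coordinate of a token's value at $v$ is the score, in that state, of an admissible walk from $v$ to the creator $o$. By (1), $p_o-p_v$ is at least $\gamma$ times the value. Under unit scoring, a nonempty walk of nonnegative score gains at least $\alpha-\beta$.

A parent obtains a token in an earlier round than its child, so a parent chain has at most $2T$ voters. If $v$ follows a token, so does its whole chain, and the creator votes. This proves acyclicity, soundness, the bound on chains and the last claim.

Let $v_l\to\dots\to v_0$ be the certified path, and let $R_i$ be the score of its suffix from $v_i$. We claim that after round $t$, voter $v_i$ holds at least $t-i$ tokens of value $\succeq R_i$. This is clear if $t=0$ or $i=0$.

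Otherwise, by induction, $v_{i-1}$ offers at least $t-i$ tokens with values $\succeq R_i$ in round $t$. If $v_i$ already holds all of them, step 1 proves the claim. If not, the selection with threshold $(R_i^0,0)$ adds a new such token to the at least $t-1-i$ already held.

So $v=v_l$ ends with at least $T$ tokens of value $\succeq R$. Nobody holds more than $k$ tokens. Hence $v$ follows each of these tokens with probability at least $\lambda(1-2Tk\lambda)=\lambda/2$. The events are disjoint, which gives the bound $T\lambda/2=1/(8k)$.

For DNH we use Lemma 7 of Appendix A. A token always has value $0$ at its creator, so the last edge of a nontrivial parent chain has score $a\mathbf 1$. By the bound just proved, the tail of that edge gains at least $\alpha/(8k)$ in expectation in both states. ∎

### 4.2 Mixing certificates on treelike instances

To beat $T^{-2}$, a voter keeps only the corners of the convex hull of its certificates and simulates the others by lotteries. These lotteries overlap. The difficulty is to show that their union still benefits the voter.

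A voter whose reachable subgraph is not an out-tree of height at most $T$ simply votes. For any other voter $v$, let $h(v)$ be the height of its tree, and let $C(v)$ be its set of certificates:
$$C(v)=\{0\}\cup\bigcup_{(v,u)\text{ admissible}}\Big((C(u)+e_{vu})\cap\mathbb Z_{\ge0}^2\Big).$$
The *frontier* $F_v$ is the set of $\succeq$-maximal points of the convex hull of $C(v)$. It is a point or a strictly decreasing concave polygonal chain. Its *corners*, which include its ends, lie in $C(v)$.

The *sides* of $F_v$ are distinct vectors $(i,-j)$ with positive integers $i,j$ and $\sum(i+j)\le2aT$. At most $(2aT)^{2/3}$ of them have $i+j\le(2aT)^{1/3}$, and at most $(2aT)^{2/3}$ have a larger sum. So $F_v$ has at most $k=3(2aT)^{2/3}$ corners; we use this value of $k$ from now on.

Suppose $C(v)\ne\{0\}$. For each corner $R$, choose an *owner* $u$ with $R\in C(u)+e_{vu}$. If both ends of a side have the same owner, it owns the whole side. The remaining sides are *bridges*.

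**Lemma 4 (Lifts).** *Every point $x$ owned by $u$ has a lift $\hat x\in F_u+e_{vu}$ with $\hat x^0=x^0$ and $\hat x^1\ge x^1$. The lift of an owned side lies within one side of $F_u+e_{vu}$.*

*Proof.* A corner $R$ owned by $u$ lies in $C(u)+e_{vu}$, so it is not to the right of $F_u+e_{vu}$. If it were to the left, the leftmost corner of $F_u+e_{vu}$ would dominate it and belong to $C(v)$, contradicting its maximality. So corners have lifts, and by concavity so do owned sides.

A corner of $F_u+e_{vu}$ strictly between the lifts of the ends of an owned side would lie strictly above that side. It would then be nonnegative and belong to $C(v)$, which is impossible. ∎

Put $f=1-1/(2T)$ and $\lambda_v=f^{h(v)}/(2Tk)\ge1/(4Tk)$. Along with its decision, $v$ produces a random set $S_v\subseteq F_v$. Informally, this is the set of points whose lottery includes the current outcome.

**Algorithm 2 (Frontier delegation).** If $C(v)=\{0\}$, then $v$ votes. It sets $S_v=\{0\}$ with probability $\lambda_v$, and $S_v=\emptyset$ otherwise.

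If $C(v)\ne\{0\}$, put $\lambda=\lambda_v/f$. Using fresh independent randomness, $v$ does the following.

1. It forms a *bid* $Q_u\subseteq F_v$ for each owner $u$. With probability $1-\lambda/\lambda_u$ the bid is empty. Otherwise it consists of the points $x$ owned by $u$ with $\hat x-e_{vu}\in S_u$.
2. For each bridge and each of its ends $z$, with other end $y$, it draws $W_{zy}$ uniformly from $(0,1)$. If $z$ is in its owner's bid, it extends that bid by the points $tz+(1-t)y$ with $W_{zy}\le t\le1$.
3. If exactly one bid $Q_u$ is nonempty, it accepts this bid with probability $f/\prod_{u'\ne u}\mathbb P(Q_{u'}=\emptyset)$. On acceptance it delegates to $u$ and sets $S_v=Q_u$. In every other case it votes and sets $S_v=\emptyset$.

Let $Z_v$ be the score of the realised chain from $v$; it is $0$ when $S_v=\emptyset$. Let $\mathcal E_v(A)$ be the event that $S_v$ meets $A$.

**Lemma 5 (Invariants).** *Algorithm 2 is well defined, and:*

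1. *$\mathbb P(x\in S_v)=\lambda_v$ for every $x\in F_v$.*
2. *If $x\in S_v$ lies between two points of one side, then one of these two points is in $S_v$.*
3. *For every finite nonempty $A\subseteq F_v$ and each $b$, we have $\mathbb E[Z_v^b-\min_{x\in A}x^b;\ \mathcal E_v(A)]\ge0$.*

*Proof.* We use induction on height. The case $C(v)=\{0\}$ is immediate.

Otherwise, each owned point lies in its owner's bid with probability $\lambda$. By Lemma 4 and property 2 for $u$, a nonempty bid contains a corner owned by $u$. Hence $\sum_u\mathbb P(Q_u\ne\emptyset)\le k\lambda\le1-f$, and the probability in step 3 is at most $1$.

Different owners have disjoint subtrees, so the pairs $(Z_u,Q_u)$ are independent. Given $(Z_u,Q_u)$, a nonempty bid is therefore accepted with probability exactly $f$. Property 1 follows; on a bridge the probability is $f(t\lambda+(1-t)\lambda)$. Property 2 holds on owned sides by Lemma 4, and on bridges by step 2.

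For property 3, condition on the variables $W$. Let $A_u$ consist of the points owned by $u$ that lie in $A$, or whose extension in step 2 would reach $A$. Then $Q_u$ meets $A$ exactly when it meets $A_u$.

For a set $B$ owned by $u$, let $P_u(B)=\mathbb P(Q_u\cap B\ne\emptyset)$. This does not depend on $W$. Lifts only increase coordinates, so property 3 for the owners gives, for every real $\sigma$,
$$\mathbb E[Z_v^b-\sigma;\ \mathcal E_v(A)]\ \ge\ f\sum_u\mathbb E_W\Big[\big(\min_{x\in A_u}x^b-\sigma\big)P_u(A_u)\Big].\tag{6}$$
Empty sets contribute $0$.

Let $w\in A$ minimise coordinate $b$, and take $\sigma=w^b$. If $w$ is owned, put $y=w$, $t=0$ and $B_u=A_u$. Otherwise $w=tz+(1-t)y$ is interior to a bridge with $z^b<w^b<y^b$, and we put $B_u=A_u\setminus\{z\}$. In both cases every point of $B_u$ has $x^b\ge y^b$, so
$$D_u:=\mathbb E_W\Big[\big(\min_{x\in B_u}x^b-y^b\big)P_u(B_u)\Big]\ge0.$$

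If $w$ is owned, the sum in (6) is $\sum_uD_u$. Otherwise we bound its terms separately.

- Let $u$ own $z$. Then $z\in A_u$ with probability $t$, independently of $B_u$. We have $P_u(B_u\cup\{z\})\le P_u(B_u)+\lambda$ and $t(z^b-w^b)=-(1-t)(y^b-w^b)$. So this term is at least $-(1-t)\lambda(y^b-w^b)+(1-t)D_u$.
- Let $u$ own $y$. Its term is at least $\lambda(y^b-w^b)\,\mathbb P(y\in A_u)+D_u$. The probability is at least $1-t$, and it equals $1$ if $y\in A$.
- Every other term is at least $D_u$.

In both cases,
$$\frac1f\,\mathbb E[Z_v^b-w^b;\ \mathcal E_v(A)]\ \ge\ t\lambda(y^b-w^b)\,[y\in A]+(1-t)\sum_uD_u\ \ge\ 0,\tag{7}$$
where $[y\in A]$ is an indicator. ∎

Taking $A$ to be the set of corners gives $\mathbb E[Z_v]\succeq0$. A positive gain needs integrality.

**Lemma 6 (Gain).** *If $C(v)\ne\{0\}$, then $\mathbb E[Z_v^0+Z_v^1]\ge\lambda_v$.*

*Proof.* If $F_v$ is a single point, this follows from Lemma 5. Otherwise start at $v$ with the arc $J=F_v$. While $J$ meets the interior of no bridge, it has a single owner; move to that owner and replace $J$ by its lift. The arc keeps its positive width, so this process stops at a voter $v'$ where $J$ meets the interior of a bridge.

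Throughout, translate frontiers and the variables $Z$ by the score of the path from $v$. By steps 1 and 3, the quantity $\mathbb E[Z_u;\mathcal E_u(J)]/\lambda_u$ is the same at every voter $u$ that we visit. So it suffices to bound it at $v'$, where $\lambda$ now denotes $\lambda_{v'}/f$.

Every $x\in J$ lies on or vertically above $F_v$, so $x\succeq0$ and $x^0+x^1\ge1$. Let $A$ consist of the left end $w$ of $J$, its right end $w'$, and the corners in $J$. All these points have integer first coordinates. By Lemma 5, $\mathcal E_{v'}(J)=\mathcal E_{v'}(A)$, and both coordinates of $\mathbb E[Z_{v'};\mathcal E_{v'}(A)]$ are nonnegative. We show that their sum is at least $f\lambda$.

*Case 1: some bridge $[y',z']$ has its left end $y'$ in $J\setminus\{w'\}$.* Apply (7) with $b=0$. Here $y\in A$, and $y^0-w^0\ge1$ if $t>0$. So it suffices to find an owner $u$ with $D_u\ge\lambda$.

One of $y',z'$ has an owner $u$ different from that of $y$. All points of $B_u$ then satisfy $x^0\ge y^0+1$. If $u$ owns a point of $A$, then $B_u$ is never empty, and $D_u\ge\lambda$.

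Otherwise $u$ owns $z'\notin J$, and $w'=t'z'+(1-t')y'$ is interior to the bridge. Then $B_u=\{z'\}$ with probability $t'$, so
$$D_u\ge\lambda t'\big((z')^0-(y')^0\big)=\lambda\big((w')^0-(y')^0\big)\ge\lambda.$$

If Case 1 fails, exactly one bridge has its interior meeting $J$. Call it $[z,y]$, with left end $z$. The point $w=tz+(1-t)y$ lies in its interior.

*Case 2: $w'=t'z+(1-t')y$ is interior to the same bridge.* Then $t'<t$, and (6) bounds the expected vector below by $f\lambda(tz+(1-t')y)$. This is $f\lambda(1+t-t')$ times a point of $J$, because $t'\le t/(1+t-t')\le t$. Its coordinate sum is therefore at least $f\lambda$.

*Case 3: $y\in J$.* At every voter that we visited, $y$ lies on or vertically above the frontier. So the corresponding path from $v$ is certified, and $y\in C(v)$. The leftmost corner $R$ of $F_v$ is maximal and has $R^0=w^0<y^0$. Hence $w^1\ge R^1\ge y^1+1$.

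Apply (6) with $b=1$ and $\sigma=0$. The owner of $y$ owns all of $J$ beyond the bridge and contributes at least $0$. The owner of $z$ contributes $\lambda tz^1=\lambda(w^1-(1-t)y^1)\ge\lambda$. ∎

**Theorem 3 (Frontier delegation).** *Algorithm 2 is a downstream mechanism that satisfies statewise DNH on every bounded class. On $T$-treelike instances its retention is at least $1/(8aTk)=\Omega(T^{-5/3})$.*

*Proof.* By (1) and Lemma 6, a $T$-certified voter has expected average gain at least $\gamma\lambda_v/2\ge\alpha/(8aTk)$.

For DNH we check the hypotheses of Lemma 7. Decisions have radius $T+1$. Chains stay in trees of height at most $T$, so they are acyclic and short. Expected gains are nonnegative by Lemma 5 and (1).

If $v$ may delegate, take a deepest voter $u$ in its tree with $C(u)\ne\{0\}$. Then $F_u=\{a\mathbf 1\}$, so $u$ gains at least $\alpha/(4Tk)$ in expectation in both states. ∎

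## 5 Discussion

**Shared randomness and numerical competences.** Stronger information does not restore constant retention under (A). Suppose that voters also see a shared random string and the numerical competences downstream.

Lemma 1 survives: with positive probability over the shared string, the conditional expected gain of the block is at most $-1$. Now fix a fan with root competence $\frac12\mathbf 1$, omit the duels, and attach the entrance path for a target of mass at most $1/|\Gamma|$. Section 3.3 gives retention $O(T^{-1})$ for sound mechanisms and $O(T^{-2/3})$ under DNH.

**General graphs.** Algorithm 2 needs bids from different owners to be independent. This can fail when their reachable subgraphs overlap. Under DNH alone we therefore leave a gap on general graphs, between $T^{-2}$ and $T^{-5/3}$.

**Scope.** Theorem 1 is asymptotic in a regime where $\alpha$ is small. It does not show that retention tends to $0$ as $T$ grows with $\alpha$ fixed. The hard trees can have size exponential in $T$, and the degree bound in Corollary 1 depends on $T$ and $\alpha$.

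## 6 Conclusion

The certified-path mechanism can be improved from retention $0$ to $\Omega(T^{-2})$ while keeping its guarantee for every delegator. Under (A), no sound downstream mechanism does asymptotically better. Replacing soundness by do-no-harm raises the optimum to $\Theta(T^{-5/3})$ on treelike instances, and no further on general ones. The exact exponent under do-no-harm on general graphs remains open, as do the exponents for more than two signal states.

## A From expected gains to do-no-harm

The following lemma uses the standard comparison with the direct vote; see [KMP21, CGSSY25] for the scalar setting.

**Lemma 7.** *Suppose that a downstream mechanism has constants $L$ and $\zeta>0$ such that:*

1. *decisions depend only on the radius-$L$ view, and chains have at most $L$ edges;*
2. *$\mathbb E[p_{\tau(v)}]\succeq p_v$ for every voter $v$;*
3. *every voter that delegates with positive probability is within distance $L$ of a voter $u$ with $\mathbb E[p_{\tau(u)}]\succeq p_u+\zeta\mathbf 1$.*

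*Then it satisfies statewise DNH on every bounded class.*

*Proof.* Fix a state and draw a correctness indicator $X_v$ for every voter. Put $Y=\sum_vX_v$ and $Y'=\sum_vX_{\tau(v)}$. Let $m$ be the number of voters that delegate with positive probability. Only they contribute to $Y'-Y$.

Degrees are bounded, so hypotheses 2 and 3 give $\mathbb E[Y'-Y]\ge c_1m$. Terms belonging to voters at undirected distance more than $4L+2$ are independent, so $\operatorname{Var}(Y'-Y)\le c_2m$. The constants $c_1,c_2>0$ depend only on the mechanism and the class. By Chebyshev's inequality,
$$\mathbb P\big(Y'-Y<-n^{1/4}\big)\le\frac{c_2m}{(c_1m+n^{1/4})^2}=O(n^{-1/4}).$$

Competences are bounded away from $0$ and $1$, so $\operatorname{Var}(Y)=\Omega(n)$. The Berry–Esseen theorem then gives $\mathbb P(n/2\le Y<n/2+n^{1/4})=O(n^{-1/4})$. If direct voting succeeds and the mechanism fails, one of these two events occurs. ∎
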